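\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ranking}{\textsc{Ranking}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal Competitive Strategies for the Dark Pool Problem\\
with Cancellations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We consider dark pools in which hidden orders are posted and cancelled at
  arbitrary times, and compare the trader with a clairvoyant who knows all the
  orders in advance. With $K$ venues and $V$ shares per round, we show that
  censored feedback and integer allocations suffice to trade a $1-1/e-\epsilon$
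  fraction of the clairvoyant's volume, provided orders stay for
  $\mathrm{poly}(1/\epsilon)(\ln K+K/V)$ rounds. Both the fraction and the time
  scale are optimal as $K$ grows. A trader who sees every posted order cannot
  beat $1-1/e$, and with censored feedback no constant fraction is possible if
  orders stay for $o(\ln K+K/V)$ rounds. Against adaptive adversaries the
  optimal fraction is $1/2$, and the same algorithm attains it.
\end{abstract}

\section{Introduction}

In the \emph{dark pool problem} of \citet{gknv}, a trader repeatedly divides up
to $V$ shares among $K$ venues whose liquidity is hidden. Each venue reports only
how many of the shares sent to it were traded. \citet{abd} argued that this
liquidity responds to the trader and to its competitors, and so ought to be
treated as adversarial. They gave algorithms with low regret against the best
fixed allocation strategy.

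Such a guarantee does not say how much volume the trader loses by being in the
dark. Regret is computed on the liquidities that the trader actually faced,
although a different strategy would have consumed different orders and faced
different liquidities. Moreover, liquidity moves between venues, and a fixed
strategy may reach only a $1/K$ fraction of it. In this paper we model the
counterparties' orders themselves. An order is posted at some venue and waits
until it is traded or cancelled. We compare the trader with the best
\emph{sequence} of allocations, chosen with knowledge of all present and future
orders and evaluated with its own effect on the liquidity.

We show that the fraction of this benchmark that can be guaranteed depends on how
long orders wait, and changes at a time scale of $\ln K+K/V$ rounds. Well below
this scale, every algorithm gets a vanishing fraction. Well above it, a simple
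randomized algorithm gets nearly $1-1/e$, which for large $K$ is the best possible
even if all venues display their orders. So in the worst case censoring costs
almost everything on one side of the threshold and almost nothing on the other.
When $V\ge K$, the threshold is only logarithmic in the number of venues.

Our algorithm ranks the venues at random, as in the \ranking\ algorithm for online
matching \citep{kvv}, and increases its allocation to each venue geometrically
while the venue keeps filling it. It cannot follow the ranking exactly, since it
learns that a venue is empty only by wasting shares there, and it notices new
orders late. Most of the analysis deals with these errors. They depend on the
random ranks, and small delays can change the size of a greedy matching by a
constant factor. We isolate the one pattern of arrivals for which this happens,
and show that it contributes little in expectation.

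Section~\ref{sec:setup} gives the model and discusses earlier work.
Section~\ref{sec:obl} presents the algorithm, its guarantee and the optimality of
the constant $1-1/e$. Section~\ref{sec:short} shows that the time scale is
optimal, and Section~\ref{sec:adapt} treats adaptive adversaries.

\section{Setup and Related Work}
\label{sec:setup}

There are $K\ge2$ venues. An input consists of volumes
$V^1,\dots,V^T\in\{1,\dots,V\}$ and a finite set of \emph{orders}. Each order is
for one share, belongs to one venue, and has a \emph{window}, which is an interval
of rounds in $\{1,\dots,T\}$. It is posted at the start of its window and is
cancelled at the end unless it has been traded. Larger orders and partial
cancellations are represented by several unit orders. Venues use time priority:
the orders of a venue form a queue sorted by posting round, with ties fixed by the
input.

Let $s_i^t$ be the number of untraded orders of venue $i$ whose window contains
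round $t$. In that round the trader learns $V^t$ and chooses integers
$v_i^t\ge0$ with $\sum_iv_i^t\le V^t$. Venue $i$ trades the first
\[
  r_i^t=\min(v_i^t,s_i^t)
\]
of these orders, and the trader observes only the numbers $r_i^t$. We write
$\ALG=\sum_{t,i}r_i^t$. Until Section~\ref{sec:adapt} the adversary is oblivious,
meaning that the input is fixed in advance. The liquidities $s_i^t$ still depend
on the trader's past allocations. Windows of one round give arbitrary fixed
sequences $s_i^t$, which is the oblivious model of \citet{abd}.

The \emph{lifetime} of an order is the sum of $V^t$ over its window. With constant
volumes, a window of $\ell$ rounds has lifetime $\ell V$. Let $\OPT_L$ be the
largest number of orders of lifetime at least $L$ that any sequence of allocations
trades, and let $\OPT=\OPT_1$. Our guarantees hold on every input and are stated
against $\OPT_L$, which equals $\OPT$ if no order has a shorter lifetime. The
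critical lifetime will be of order
\[
  W=K+V\ln K.
\]

To see how this benchmark differs from regret, take $V^t=V$ and $K$ phases of $n$
rounds. Venue $k$ has $nV$ orders whose window is phase $k$. Then $\OPT=KnV$,
while any fixed allocation trades at most $nV$. The exponentiated gradient
algorithm of \citet{abd}, with learning rate $\eta$ of order $T^{-1/2}$, does
little better. After the first phase venue 1 has weight $e^{\eta n}$, so in phase
$k\ge2$ the algorithm sends at most $V\sum_{j\ge1}e^{-\eta j}\le V/\eta$ shares to
venue $k$. As $n$ grows it trades at most a $1/K+o(1)$ fraction of $\OPT$.

\citet{gknv} and \citet{llp} study dark pools under stochastic assumptions, with
liquidity that does not depend on the trader. The weakness of regret in
environments that react to the learner is discussed in general by \citet{adt}.
The closest work with a clairvoyant benchmark and censored feedback is that of
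\citet{pmst}, who share a divisible resource among $K$ hidden queues. They
complete a $1-\epsilon$ fraction of the optimal work, less
$O(K\epsilon^{-2}\ln(K/\epsilon))$. Their work never leaves a queue unserved, so
it suffices to keep the resource busy. With cancellations it also matters which
queue is served, and we will see that no deterministic algorithm can guarantee
much more than $1/2$.

If orders are visible, our problem is a form of online matching, close to the
collection of items with unknown deadlines \citep{whac}. The constant $1-1/e$
goes back to \citet{kvv}. One random rank per resource is known to be useful for
resources with large or unknown capacities \citep{as,udwani} and for matroid rank
utilities \citep{hjpsz}. In these works the algorithm knows which resources are
available before it assigns a request. Our Lemma~\ref{lem:ranking} adapts this
line of analysis, in the form due to \citet{djk}, and Theorem~\ref{thm:lit} is the
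standard hardness argument. What is new, to our knowledge, is that the constant
survives when availability is hidden, and the determination of the lifetime needed
for this. We also borrow two familiar devices. Geometric growth of requests is
used in congestion control \citep{jacobson} and in scheduling \citep{ahhl}, and
our comparison argument uses the parking process of \citet{kw}.

\section{Optimal algorithm for oblivious adversaries}
\label{sec:obl}

A trader who could see the venues would fix a random ranking and always trade at
the best ranked venue that is not empty. Trying the venues one at a time with the
whole volume could waste $K$ rounds for each trade. Instead we let every venue
make a small request, which grows with the amount that the venue has recently
filled, and we grant requests in order of rank.

\subsection{Algorithm and upper bound}

Fix an integer $q\ge25$ and put
\[
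  \gamma=\frac1{8q},\qquad B=\frac{3W}{\gamma^2}=192q^2W,\qquad L=200q^9W.
\]
The rounds are divided into \emph{blocks}. A block ends with the first round in
which its total volume reaches $B$. Since $V\le\gamma B$, every completed block has
volume between $B$ and $(1+\gamma)B$. Algorithm~\ref{alg:main} keeps its ranks for
the whole run and resets everything else at the start of each block. After one
sort, it takes $O(K)$ operations per round, and it does not need to know $T$.

\begin{algorithm}[htb]
\begin{algorithmic}
  \STATE \textbf{Input} accuracy parameter $q$, largest volume $V$.
  \STATE Draw independent uniform ranks $y_1,\dots,y_K\in[0,1]$.
  \FOR{$t=1,2,\dots$}
  \STATE If a block starts, make every venue active and set $f_i=0$ for all $i$.
  \STATE Set $R=V^t$, and $v_i^t=0$ for all $i$.
  \FOR{each active venue $i$, in increasing order of $y_i$}
  \STATE Set $v_i^t=\min\{R,\lceil V/K+\gamma f_i\rceil\}$ and subtract $v_i^t$
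  from $R$.
  \ENDFOR
  \STATE Allocate $v^t$ and observe $r^t$.
  \STATE For every $i$, add $r_i^t$ to $f_i$, and make $i$ inactive if
  $r_i^t<v_i^t$.
  \ENDFOR
\end{algorithmic}
\caption{Ranking with growing requests}
\label{alg:main}
\end{algorithm}

\begin{theorem}
  \label{thm:main}
  For every integer $q\ge25$ and every input, Algorithm~\ref{alg:main} satisfies
  \[
    \E\,\ALG\ \ge\ \Big(1-\frac1e-\frac{25}q\Big)\OPT_L,
    \qquad\text{where } L=200q^9(K+V\ln K).
  \]
\end{theorem}

We need some notation for the proof. The rank of an order is the rank of its
venue, and we may assume that the venues have distinct ranks. Write $o'\succ o$ if
$o'$ has a smaller rank than $o$, or is ahead of $o$ in the same queue. This is a
total order, which we call \emph{priority}, and we let $P_o=\{o':o'\succ o\}$. Let
$A$ be the set of orders that the algorithm trades. A block is \emph{full for} a
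set $P$ of orders if the algorithm trades at least $(1-2\gamma)B$ orders of $P$ in
that block. For the analysis we append infinitely many rounds without orders, so
that every block is completed.

We use only two properties of the algorithm. The first is clear from its
description: the trades at venues of rank smaller than $y_i$ are the same as in the
run in which venue $i$ is always inactive. The second is that an order waits only
when the volume is going to orders of higher priority.

\begin{lemma}
  \label{lem:block}
  If the window of $o$ contains a block, and $o$ has not been traded by the end of
  that block, then the block is full for $P_o$.
\end{lemma}

\begin{proof}
  Let $o$ belong to venue $i$, and let $N$ be the number of trades in the block at
  venues of rank at most $y_i$. Since $o$ is waiting throughout, all these trades
  are with orders of $P_o$. For the same reason venue $i$ fills all its
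  allocations and stays active.

  Call a round slack if the venues of rank at most $y_i$ together receive less
  than $V^t$. In a slack round venue $i$ receives its whole request
  $\lceil w\rceil$, where $w=V/K+\gamma f_i$. Hence $w<V$, and the round multiplies
  $w$ by at least $1+\gamma$. As $w$ starts at $V/K$ and never decreases, the block
  has at most $1+\ln K/\ln(1+\gamma)\le1+(2/\gamma)\ln K$ slack rounds.

  Each venue $j$ leaves shares unfilled in at most one round of the block, and
  then leaves at most $V/K+\gamma f_j+1$. Over the venues of rank at most $y_i$
  this adds up to at most $V+\gamma N+K$. Accounting for the volume of the block,
  and using $2V\le3V\ln K$, we get
  \[
    B\le(1+\gamma)N+2V+K+\frac{2V\ln K}{\gamma}
     \le(1+\gamma)N+\frac{3W}\gamma=(1+\gamma)N+\gamma B.
  \]
  Thus $N\ge(1-2\gamma)B$.
\end{proof}

\subsection{A reference process}

We will compare the algorithm with a process that follows the priorities exactly,
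but has slightly less volume and slightly fewer venues. Divide round $t$ into
$V^t$ consecutive \emph{slots}, so that a window becomes an interval of slots
whose length is the lifetime. Call an order \emph{patient} if its lifetime is at
least $L$. Fix a sequence of allocations attaining $\OPT_L$. Assign its trades in
each round to distinct slots of that round, with the trades at each venue in queue
order. Let $O_i$ be the set of slots in which it trades patient orders of venue
$i$. These sets are disjoint and their sizes sum to $\OPT_L$.

Add between $1$ and $q$ blocks without orders before the first round, and group the
blocks into \emph{frames} of $q$ consecutive blocks. The slots in the first three
blocks of each frame are \emph{closed}, and the others are \emph{open}. An original
slot is closed for three of the $q$ possible numbers of added blocks. So we can
choose this number, independently of the ranks, so that at least $(1-3/q)\OPT_L$
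slots of $\bigcup_iO_i$ are open.

To \emph{park} a list of orders in a set of free slots, we go through the list and
let each order occupy the earliest free slot in its window, if there is one.

\begin{lemma}
  \label{lem:mono}
  Park the same list in $F$ and in $F'\subseteq F$. Every order that gets a slot
  in $F'$ gets one in $F$, and every slot left free in $F'$ is left free in $F$.
\end{lemma}

\begin{proof}
  By induction it is enough to consider one order. The first claim is then
  immediate. For the second, if the slot taken in $F$ belongs to $F'$, then it is
  also the earliest slot of $F'$ in the window, and it is taken there too.
\end{proof}

Draw a cutoff $z$ uniformly from $[0,1/q]$, independently of the ranks. The
\emph{reference process} parks the patient orders of rank greater than $z$ in the
open slots, from highest to lowest priority. Let $G$ be the set of orders that get
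a slot. The cutoff exists only in the analysis, and its purpose will become clear
in Lemma~\ref{lem:exc}.

\begin{lemma}
  \label{lem:ranking}
  $\E|G|\ge(1-1/e-4/q)\OPT_L$.
\end{lemma}

\begin{proof}
  We first claim that parking the patient orders of venue $i$ in $O_i$, in queue
  order, reproduces the optimal assignment. Suppose this holds up to an order $o$,
  so that the free slots are those assigned to $o$ or to orders behind it. If a
  slot in the window of $o$ is assigned to an order behind it, then by time
  priority $o$ is assigned an earlier slot. Hence $o$ takes its assigned slot if it
  has one, and otherwise finds no free slot. This proves the claim. By
  Lemma~\ref{lem:mono}, parking the same list in any $F'\subseteq O_i$ fills all of
  $F'$, and parking it in any superset of $F'$ places at least $|F'|$ orders.

  For an open slot $\sigma$, let $c_\sigma$ be the rank of its occupant in the
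  reference process, or $1$ if it stays free. Let $c_\sigma^{-i}$ be the same
  quantity when venue $i$ is left out. It does not depend on $y_i$, and it is at
  least $z$. Including venue $i$ removes some free slots before the venues of
  larger rank are parked. So Lemma~\ref{lem:mono}, applied after each of those
  venues, gives $c_\sigma\le c_\sigma^{-i}$.

  Let $n_i$ be the number of orders of venue $i$ in $G$. If $y_i>z$, the open slots
  with $c_\sigma^{-i}>y_i$ are free when its turn comes. By the first paragraph,
  \[
    n_i\ge\sum_{\sigma\in O_i\text{ open}}\ind(z<y_i<c_\sigma^{-i}).
  \]
  Now split the unit contributed by an order of rank $y$ into $1-e^{y-1}$ for its
  slot and $e^{y-1}$ for its venue. This gives
  \[
    |G|=\sum_{\sigma\text{ open}}(1-e^{c_\sigma-1})+\sum_in_ie^{y_i-1}
    \ge\sum_i\sum_{\sigma\in O_i\text{ open}}
    \Big[1-e^{c_\sigma^{-i}-1}+\ind(z<y_i<c_\sigma^{-i})e^{y_i-1}\Big].
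  \]
  The expectation of the bracket over $y_i$ is $1-e^{z-1}\ge1-1/e-1/q$, and there
  are at least $(1-3/q)\OPT_L$ terms.
\end{proof}

\subsection{Comparison with the reference process}

Lemma~\ref{lem:block} alone does not determine the traded volume, even
approximately. Suppose that just after the start of each block two batches of $B$
orders arrive, and both outrank everything posted earlier. One batch has lifetime
$L$ and the other is never cancelled. The lemma allows either batch to be served.
If the arrivals go on for a long time and then stop, always serving the first kind
eventually trades nearly twice as much as always serving the second. We now show
that runs of arrivals with rising priority are the only obstacle, and then bound
their effect using the randomness of the ranks.

To park an order \emph{without a deadline}, we give it the earliest free open slot
at or after the start of its window, even if that slot is beyond the end of the
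window. The next lemma is the reason for closing some slots.

\begin{lemma}
  \label{lem:cover}
  Let $o$ be an order and $\sigma$ an open slot in block $b$. Suppose that all
  blocks before $b$ in the same frame are full for $P_o$. If a set of orders
  containing $A\cap P_o$ is parked without deadlines, then $\sigma$ is occupied.
\end{lemma}

\begin{proof}
  Let $b_0$ be the last block before $b$ that is not full for $P_o$. It exists
  because the very first block has no trades, and it lies in an earlier frame than
  $b$. Let $n=b-b_0-1$, and let $k\ge1$ be the number of frames that start in
  blocks $b_0+1,\dots,b$. Then $3\le n\le(k+1)q\le2kq$.

  In the $n$ blocks between $b_0$ and $b$ the algorithm trades at least
  $n(1-2\gamma)B$ orders of $P_o$. None of them was posted before $b_0$. Indeed,
  such an order $o'$ would have waited through $b_0$, and by
  Lemma~\ref{lem:block} this block would be full for $P_{o'}\subseteq P_o$. So all
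  their windows start in the interval $I$ from the first slot of $b_0$ to $\sigma$.

  If $\sigma$ stays free, all these orders are parked in $I$. But $I$ meets $n+2$
  blocks, of which at least $3k$ are closed. The number of its open slots is
  therefore at most
  \[
    (n+2-3k)(1+\gamma)B\le(n-k)(1+\gamma)B\le n(1-4\gamma)(1+\gamma)B
    <n(1-2\gamma)B,
  \]
  a contradiction.
\end{proof}

Call an order $o\in G\setminus A$ \emph{exceptional} if its slot in the reference
process does not satisfy the hypothesis of Lemma~\ref{lem:cover}. That is, some
earlier block in the frame of this slot is not full for $P_o$. Let $X$ be the set
of exceptional orders.

\begin{lemma}
  \label{lem:compare}
  $|G|\le|A|+|X|$.
\end{lemma}

\begin{proof}
  Go through all the orders from highest to lowest priority, running two processes
  side by side. The first is the reference process. The second parks the orders of
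  $A\cup X$ without deadlines. We show by induction that every slot occupied in
  the first is occupied in the second, which proves the lemma.

  We only need to consider a step in which an order $o\in G$ takes a slot $\sigma$
  in the first process. All open slots from the start of its window up to, but not
  including, $\sigma$ are already occupied there, and hence also in the second
  process. If $o\in A\cup X$, then in the second process either $\sigma$ is already
  occupied or $o$ takes it. If $o\notin A\cup X$, then $\sigma$ satisfies the
  hypothesis of Lemma~\ref{lem:cover}. The second process has parked all of
  $A\cap P_o$, so $\sigma$ is already occupied.
\end{proof}

It remains to count the exceptional orders. This is the only step that uses their
long lifetimes.

\begin{lemma}
  \label{lem:exc}
  $\E|X|\le(20\,\E|A|+\E|G|)/q$.
\end{lemma}

\begin{proof}
  Say that a frame is full for $P$ if all its blocks are. Put $C=q(1-2\gamma)B$. A
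  full frame contains at least $C$ trades, and every frame has at most
  $q(1+\gamma)B\le2C$ slots. Let $\phi_g$ be the least $y$ such that frame $g$ is
  full for the orders of rank at most $y$, with $\phi_g=\infty$ if there is no such
  $y$. Let
  \[
    \psi_g=\max\{\phi_h: g<h\le g+q^6\}.
  \]

  Consider an exceptional order $o$ of rank $y$ whose reference slot is in frame
  $g$. We say that $o$ lies in frame $g$, and note that at most $2C$ exceptional
  orders lie in any frame. The algorithm never trades $o$, so by
  Lemma~\ref{lem:block} every block inside its window is full for $P_o$. If $o$ had
  been posted before frame $g$, it would therefore not be exceptional. So it is
  posted in frame $g$. Since $L\ge(q^6+1)q(1+\gamma)B$, its window contains the next
  $q^6$ frames. These are full for $P_o$, while frame $g$ is not. Hence
  \begin{equation}
    \psi_g\le y\le\phi_g.
    \label{eqn:sandwich}
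  \end{equation}
  Suppose that another exceptional order $o'$, of rank $y'$, lies in a frame $g'$
  with $g<g'\le g+q^6$. Frame $g'$ is full for $P_o$ but not for $P_{o'}$, so
  $o'\succ o$. As $o'$ was posted later than $o$, it must belong to a different
  venue, and
  \begin{equation}
    y'<y.
    \label{eqn:decrease}
  \end{equation}

  Call $o$ \emph{near} if $y-q^{-5}\le\psi_h<y$ for some $h\in\{g+1,\dots,g+q\}$.
  We count three kinds of exceptional orders.

  \medskip\noindent\emph{Orders that are not near.}
  Group the frames into epochs of $q^6$ consecutive frames. Let $g_1<\dots<g_n$ be
  the frames of one epoch in which such orders lie. Choose one such order from
  each, and let $u_1,\dots,u_n$ be their ranks. By (\ref{eqn:decrease}) these ranks
  decrease strictly.

  At most $q^5$ indices $r\le n-2$ have $g_{r+1}>g_r+q$. For any other $r\le n-2$,
  (\ref{eqn:sandwich}) gives $\psi_{g_{r+1}}\le u_{r+1}<u_r$. The $r$th order is
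  not near, so in fact $\psi_{g_{r+1}}<u_r-q^{-5}$. Using (\ref{eqn:sandwich})
  again,
  \[
    u_{r+2}\le\phi_{g_{r+2}}\le\psi_{g_{r+1}}<u_r-q^{-5}.
  \]
  The positive differences $u_r-u_{r+2}$ sum to at most $2$, so there are at most
  $2q^5$ indices of this second type. Thus $n\le3q^5+2\le4q^5$, and the epoch
  contributes at most $8q^5C$ orders.

  If an exceptional order lies in an epoch, then this epoch and the next together
  contain at least $q^6$ full frames. So there are at most $2|A|/(q^6C)$ such
  epochs, and at most $16|A|/q$ exceptional orders are not near.

  \medskip\noindent\emph{Near orders of rank greater than $z+q^{-3}$.}
  Fix a patient order $o$ of venue $i$, posted in frame $g$, and condition on $z$
  and on the ranks of the other venues. Let $\psi_h^{-i}$ be the value of $\psi_h$
  in the run in which venue $i$ is always inactive. It does not depend on $y_i$.
  The two runs make the same trades at ranks smaller than $y_i$, so $\psi_h<y_i$
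  implies $\psi_h=\psi_h^{-i}$. Hence $o$ can be near only if $y_i$ belongs to one
  of the $q$ fixed intervals $(\psi_h^{-i},\psi_h^{-i}+q^{-5}]$ with
  $g<h\le g+q$. This has probability at most $q^{-4}$.

  Now suppose that $o\in G$ for some value $y_i>z+q^{-3}$, since otherwise $o$ is
  never of this kind. Decreasing $y_i$, while keeping it above $z$, only enlarges
  the set of slots that are free when venue $i$ is parked. By
  Lemma~\ref{lem:mono}, $o\in G$ for all $y_i\in(z,z+q^{-3}]$, so the conditional
  probability of $o\in G$ is at least $q^{-3}$. In either case, the probability
  that $o$ is of this kind is at most $\P(o\in G)/q$. Summing over $o$, the
  expected number of these orders is at most $\E|G|/q$.

  \medskip\noindent\emph{Near orders of rank at most $z+q^{-3}$.}
  Condition on all the ranks. This fixes $A$ and every $\psi_h$, and leaves $z$
  uniform on $[0,1/q]$. An order of this kind has rank in $(z,z+q^{-3}]$, so it
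  lies in one of the $q$ frames preceding some $h$ with $|\psi_h-z|\le q^{-3}$. For
  a given $h$ this inequality has probability at most $2q^{-2}$, and it requires
  $\psi_h<\infty$. In that case frame $h+1$ is full, so only $|A|/C$ or fewer
  values of $h$ matter. The expected number of these orders is therefore at most
  \[
    \frac{|A|}{C}\cdot\frac2{q^2}\cdot q\cdot2C=\frac{4|A|}q.
  \]
  Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Lemmas~\ref{lem:compare} and~\ref{lem:exc} give
  $(1-1/q)\E|G|\le(1+20/q)\E|A|$. With Lemma~\ref{lem:ranking},
  \[
    \E\,\ALG=\E|A|\ge\Big(1-\frac{21}q\Big)\Big(1-\frac1e-\frac4q\Big)\OPT_L
    \ge\Big(1-\frac1e-\frac{25}q\Big)\OPT_L.\qedhere
  \]
\end{proof}

\subsection{Lower bound and optimality}

The loss of $1/e$ comes from not knowing when orders will be cancelled, and it
remains if the censoring is removed. The proof uses the triangular instance of
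\citet{kvv}, analyzed as in \citet{msvv}.

\begin{theorem}
  \label{thm:lit}
  Fix any $K$, $V$ and $L$. For every randomized algorithm, even one that sees all
  postings and cancellations as they happen, there is an input with all lifetimes
  at least $L$ on which $\OPT>0$ and $\E\,\ALG\le(1-1/e+1/K)\OPT$.
\end{theorem}

\begin{proof}
  Take $V^t=V$ and $K$ phases of $n\ge L/V$ rounds. Post $nV$ orders at every venue
  in the first round. For a uniformly random permutation $\pi$, cancel the orders
  of venue $\pi(k)$ after phase $k$. Serving $\pi(k)$ in phase $k$ gives
  $\OPT=KnV$.

  During a phase $h\le k$, the venue $\pi(k)$ is uniform among the $K-h+1$ venues
  that remain, given everything the algorithm has seen. So the expected number of
  shares that it receives in phases $1,\dots,k$ is at most
  \[
    \sum_{h=1}^k\frac{nV}{K-h+1}\le nV\ln\frac K{K-k}.
  \]
  It also trades at most $nV$ shares. The function $f(x)=\min\{1,-\ln(1-x)\}$, with
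  $f(1)=1$, is nondecreasing. Hence, averaging over $\pi$,
  \[
    \frac{\E\,\ALG}{\OPT}\le\frac1K\sum_{k=1}^Kf(k/K)
    \le\int_0^1f(x)\,dx+\frac1K=1-\frac1e+\frac1K.
  \]
  Some permutation does at least as badly as the average.
\end{proof}

\section{Lower bound on lifetimes}
\label{sec:short}

We now show that both terms of $W=K+V\ln K$ are needed. The first is the cost of
finding a single venue with indivisible shares. The second arises when order sizes
have a heavy tail, so that a venue which has filled $x$ shares is likely to fill
only about $x$ more.

\begin{theorem}
  \label{thm:short}
  Let $\ell\ge1$ be an integer with $\delta=\ell V/W\le1/32$. For every randomized
  algorithm there is an input, with $V^t=V$ and all windows of $\ell$ rounds, on
  which $\OPT>0$ and
  \[
    \E\,\ALG\le64\,\delta\ln(1/\delta)\,\OPT.
  \]
\end{theorem}

\begin{proof}
  Let $T=\ell$, and post a random number $S_i$ of orders at venue $i$, all with
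  window $\{1,\dots,\ell\}$. Then $\OPT=\min(\ell V,\sum_iS_i)$. It suffices to
  bound the ratio of $\E\,\ALG$ to $\E\,\OPT$ for deterministic algorithms.

  Suppose first that $K\ge V\ln K$. Put $\ell V$ orders at one uniformly random
  venue and none elsewhere. Until it finds this venue the algorithm follows a fixed
  sequence of allocations, which reaches at most $\ell V$ venues. The ratio is
  therefore at most $\ell V/K\le2\delta$.

  Now suppose that $K<V\ln K$. Then $\ell\le2\delta\ln K$, and in particular
  $\ln K\ge16$. Let $D=\lceil8\ell V/\ln K\rceil$. Since
  $8V/\ln K>8K/\ln^2K\ge2\sqrt K$, we have
  \[
    2\sqrt K\le D\le16\ell V/\ln K\le32\delta V.
  \]
  Put $\mu=D/K$, and draw the $S_i$ independently with
  $\P(S_i\ge x)=\mu/(\mu+x)$ for $x=0,1,2,\dots$

  We first bound $\E\,\OPT$. The variable $Y=\sum_i\min(S_i,D)$ has mean
  \[
    M=K\sum_{x=1}^D\frac\mu{\mu+x}\ge D\ln\frac D{\mu+1}
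    \ge\frac{D\ln K}2\ge4\ell V,
  \]
  where we used $(\mu+1)/D=1/K+1/D\le1/\sqrt K$. Its variance is at most $DM$. By
  Chebyshev's inequality, $\P(Y<M/2)\le4D/M\le8/\ln K\le1/2$. Thus
  $\E\,\OPT\ge\ell V/2$.

  Next we bound the fill in one round. Let $x_i$ be the number of shares sent to
  venue $i$ so far. Put $w_i=\mu+x_i$ if all of them were filled and $w_i=0$
  otherwise, and let $Z=\sum_iw_i$. Given the past, venue $i$ has at least $k\ge1$
  further orders with probability $w_i/(w_i+k)$. If it is sent $v\ge1$ shares, the
  expected new value of $w_i$ is $(w_i+v)\cdot w_i/(w_i+v)=w_i$. So $\E Z=D$ in
  every round. The expected fill at venue $i$, given the past, is
  \[
    \sum_{k=1}^{v}\frac{w_i}{w_i+k}\le H(w_i,v),
    \qquad\text{where } H(w,v)=w\ln(1+v/w),\quad H(0,v)=0.
  \]
  The function $H$ is nondecreasing in each argument, concave, and homogeneous of
  degree one, so it is superadditive. By Jensen's inequality, the expected fill in
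  the round is at most $\E H(Z,V)\le H(D,V)\le H(32\delta V,V)$. Therefore
  \[
    \frac{\E\,\ALG}{\E\,\OPT}\le64\delta\ln\Big(1+\frac1{32\delta}\Big)
    \le64\delta\ln(1/\delta).\qedhere
  \]
\end{proof}

The construction can be repeated independently every $\ell$ rounds, so the loss is
not an effect of a short horizon. Theorems~\ref{thm:main}, \ref{thm:lit}
and~\ref{thm:short} together locate the threshold.

\begin{corollary}
  Let $\rho(K,V,\ell)$ be the supremum of the fractions of $\OPT$ that randomized
  algorithms can guarantee in expectation, over inputs with $V^t=V$ and windows of
  at least $\ell$ rounds. Along any sequence of parameters with $K\to\infty$,
  \[
    \rho(K,V,\ell)\ \longrightarrow\
    \begin{cases}
      1-1/e&\text{if }\ \ell/(\ln K+K/V)\to\infty,\\
      0&\text{if }\ \ell/(\ln K+K/V)\to0.
    \end{cases}
  \]
\end{corollary}

\section{Optimal guarantee for adaptive adversaries}
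\label{sec:adapt}

An adaptive adversary chooses the volumes, postings and cancellations after seeing
the trader's earlier allocations. The benchmark is evaluated on the input that
results, and an order that is never cancelled has a window ending at $T$. Here the
best constant drops to $1/2$ as $K$ grows.

\begin{theorem}
  \label{thm:adapt}
  With $L=200q^9W$, Algorithm~\ref{alg:main} satisfies $\ALG\ge\OPT_L/(2+1/q)$ on
  every run, and hence against every adaptive adversary. Conversely, for any $L$
  and any algorithm, an adaptive adversary can produce an input with all lifetimes
  at least $L$ on which $\OPT>0$ and $\ALG\le\OPT/(2-1/K)$. If the algorithm is
  deterministic, an oblivious adversary can do so.
\end{theorem}

\begin{proof}
  Call a patient order missed if it is not in $A$. Any sequence of allocations
  trades at most $|A|$ patient orders that are not missed. It trades no more missed
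  orders than there are slots in the union of their windows.

  Let $U$ be the set of blocks contained in the window of some missed order. By
  Lemma~\ref{lem:block}, $|A|\ge(1-2\gamma)B|U|$. Each such window contains at least
  $q^6$ consecutive blocks, so $U$ consists of at most $|U|/q^6$ maximal runs. A
  block outside $U$ that meets one of the windows is adjacent to one of these runs.
  So the union of the windows has at most
  \[
    (1+2q^{-6})(1+\gamma)B|U|\le(1+1/q)|A|
  \]
  slots, which proves the first claim.

  For the converse take $V^t=V$ and $T=2n$, with $n\ge L/V$. Post $nV$ orders at
  every venue in the first round. After round $n$, cancel exactly those that the
  algorithm has not traded. Then $\ALG\le nV$, and some venue $i$ accounts for at
  most $\ALG/K$ trades. A clairvoyant can trade all orders of venue $i$ in the first
  $n$ rounds, and the uncancelled orders of the other venues in the last $n$. Hence
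  \[
    \OPT\ge nV+(1-1/K)\ALG\ge(2-1/K)\ALG.
  \]
  For a deterministic algorithm this input can be computed in advance.
\end{proof}

In summary, once orders live for a large multiple of $\ln K+K/V$ rounds, one
algorithm is asymptotically optimal against both kinds of adversary, and
randomization is needed to go beyond $1/2$. Two questions remain. We have not
determined how the lifetime must depend on the accuracy: the factor $200q^9$ is
large, and we do not expect it to be tight. Also, the proof of
Theorem~\ref{thm:main} uses time priority and counts all shares equally. We do not
know whether the theorem holds for other priority rules, or with the
venue-dependent rebates of \citet{llp}.

\begin{small}
\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2010)]{abd}
Agarwal, A., Bartlett, P., and Dama, M. (2010).
Optimal allocation strategies for the dark pool problem.
In \emph{AISTATS}, PMLR 9:9--16.

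\bibitem[Agrawal et~al.(2006)]{ahhl}
Agrawal, K., He, Y., Hsu, W.~J., and Leiserson, C.~E. (2006).
Adaptive scheduling with parallelism feedback. In \emph{PPoPP}.

\bibitem[Albers and Schubert(2021)]{as}
Albers, S. and Schubert, S. (2021).
Optimal algorithms for online $b$-matching with variable vertex capacities.
In \emph{APPROX}.

\bibitem[Arora et~al.(2012)]{adt}
Arora, R., Dekel, O., and Tewari, A. (2012).
Online bandit learning against an adaptive adversary: from regret to policy
regret. In \emph{ICML}.

\bibitem[Bienkowski et~al.(2008)]{whac}
Bienkowski, M., Chrobak, M., D\"urr, C., Hurand, M., Je\.z, A., Je\.z, \L.,
\L opusza\'nski, J., and Stachowiak, G. (2008).
Generalized Whac-a-Mole. arXiv:0802.1685.

\bibitem[Devanur et~al.(2013)]{djk}
Devanur, N.~R., Jain, K., and Kleinberg, R.~D. (2013).
Randomized primal-dual analysis of RANKING for online bipartite matching.
In \emph{SODA}.

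\bibitem[Ganchev et~al.(2009)]{gknv}
Ganchev, K., Kearns, M., Nevmyvaka, Y., and Vaughan, J.~W. (2009).
Censored exploration and the dark pool problem. In \emph{UAI}.

\bibitem[Hathcock et~al.(2024)]{hjpsz}
Hathcock, D., Jin, B., Patton, K., Sarkar, S., and Zlatin, M. (2024).
The online submodular assignment problem. In \emph{FOCS}.

\bibitem[Jacobson(1988)]{jacobson}
Jacobson, V. (1988).
Congestion avoidance and control. In \emph{SIGCOMM}.

\bibitem[Karp et~al.(1990)]{kvv}
Karp, R.~M., Vazirani, U.~V., and Vazirani, V.~V. (1990).
An optimal algorithm for on-line bipartite matching. In \emph{STOC}.

\bibitem[Konheim and Weiss(1966)]{kw}
Konheim, A.~G. and Weiss, B. (1966).
An occupancy discipline and applications.
\emph{SIAM Journal on Applied Mathematics}, 14:1266--1274.

\bibitem[Laruelle et~al.(2009)]{llp}
Laruelle, S., Lehalle, C.-A., and Pag\`es, G. (2009).
Optimal split of orders across liquidity pools: a stochastic algorithm approach.
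arXiv:0910.1166.

\bibitem[Mehta et~al.(2007)]{msvv}
Mehta, A., Saberi, A., Vazirani, U., and Vazirani, V. (2007).
AdWords and generalized online matching. \emph{Journal of the ACM}, 54(5).

\bibitem[Perez-Salazar et~al.(2018)]{pmst}
Perez-Salazar, S., Menache, I., Singh, M., and Toriello, A. (2018).
Dynamic resource allocation in the cloud with near-optimal efficiency.
arXiv:1809.02688.

\bibitem[Udwani(2023)]{udwani}
Udwani, R. (2023).
Adwords with unknown budgets and beyond. In \emph{EC}.

\end{thebibliography}
\end{small}
\end{document}
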